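# Learning Correlated Reward Models from Winners Alone: One Menu Size Is Never Enough, Any Two Are

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated probit model describes a population's preferences by a Gaussian vector of utilities. Cherapanamjeri, Daskalakis, Farina and Mohammadpour showed that pairwise comparisons cannot determine this model, and proposed best-of-three data as the remedy. Their guarantees use rankings of triples, or winners of triples together with winners of pairs. We ask how far such guarantees extend when only the winner of each menu is recorded.

First, we show that best-of-three choices alone do *not* identify the model, and neither do best-of-$k$ choices for any other $k$. As the number $n$ of alternatives grows, a single table of choice probabilities is compatible with *every* correlation in $(-1,1)$ between two items. Next, we show that under the same observability assumption, and for large $n$, *any two* menu sizes identify the model. Finally, we prove that any two fixed sizes attain the optimal sample complexity $\Theta(n^2\varepsilon^{-2}\log(n/\delta))$. The lower bound holds for adaptive algorithms with arbitrary menus, and it grows by a factor of order $k/\log^2k$ when all menus have at least $k$ items.

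## 1 Introduction

Random utility models explain a person's choices as the maximization of latent utilities that vary across the population. They go back to Thurstone (1927), and they underlie the reward models now trained on human feedback. When the utilities are correlated, one choice carries information about the next, which makes personalization possible.

In the correlated probit model, the utilities of $n$ alternatives form a vector $X\sim\mathcal N(\mu,\Sigma)$. Cherapanamjeri et al. (2026) proved that pairwise comparisons never identify $(\mu,\Sigma)$, while three-way data do, and concluded in favor of best-of-three observations. Their identification argument passes from winners to rankings through the identity
$$\Pr\{X_i>X_j>X_h\}=\Pr\{X_j>X_h\}-\Pr\{X_j>\max(X_i,X_h)\},$$
whose first term on the right is a *pairwise* probability. Their estimator likewise receives rankings of triples. Many interfaces, however, show a fixed number of distinct options and record only the selected one. This raises two questions: i) *Which menu sizes allow the model to be learned from winners alone?* and ii) *Can larger menus reduce the number of samples?*

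Our answers have three parts.

1. **One size is never enough.** For every $k\ge3$, best-of-$k$ probabilities can leave a correlation completely undetermined (Theorem 3.4). With best-of-three data, one half of the items can beat the other half 61% of the time in one model and lose 61% of the time in an indistinguishable model. The sharp threshold for such a reversal is $(\sqrt5-1)/2$ (Theorem 3.5).
2. **Any two sizes are enough.** For observable models and large $n$, a set of menu sizes identifies the model if and only if it has at least two elements (Corollary 4.4). In particular, neither pairs nor triples are necessary. If one of the sizes is two, observability can be dropped.
3. **Larger menus do not help.** Any two fixed sizes give the optimal rate in $n$, $\varepsilon$ and $\delta$, with only an $O(1/n)$ fraction of the queries having the second size. Up to a logarithm, that many queries of a second size are necessary. Using only large menus makes the problem strictly harder (Theorems 5.1 and 5.2).

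These results do not contradict the theorems of Cherapanamjeri et al. They show that the pairwise information in those theorems cannot simply be removed, but can be replaced by any other menu size.

## 2 Related work

The closest work is Cherapanamjeri et al. (2026), whose model, normalization, observability assumption and loss we adopt. For observability parameter $\gamma$, they estimate the model from $O(n^2\varepsilon^{-2}\gamma^{-24}\log(n/\delta)\log^6(n/(\gamma\varepsilon)))$ rankings of triples. They also prove a lower bound of $\Omega(n^2\varepsilon^{-2}\log(1/\delta))$ for nonadaptive experiments on triples, by perturbing one correlation. We build on that perturbation. Their count of pairs per query would leave room for a $k^2$-fold saving from menus of size $k$, which we rule out for winner data.

In econometrics, Bunch (1991) studies which normalizations of the probit model can be estimated. Keane (1992) observes that identification through covariates can be fragile, because covariance parameters can imitate mean effects. Our counterexamples exploit an exact version of this trade-off, together with the folklore that variance helps a contestant in a large field. Maydeu-Olivares (1999) estimates Thurstonian models from rankings.

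For winner data with *known* independent noise, Vojnović and Yun (2017) find that larger menus typically help, with diminishing returns. Cotton (2026) recovers means from winning probabilities when the covariance is given. Chierichetti et al. (2023) fit general random utility models to menus of one size, with the aim of reproducing the choices on those menus.

Our tools are classical. They include the Gaussian comparison results of Plackett (1954) and Slepian (1962), single-crossing arguments from total positivity (Karlin, 1968), and Ramsey's theorem (Ramsey, 1930). We use the last to extract a nearly exchangeable subfamily, as in the spreading models of Brunel and Sucheston (1974). The constant $(\sqrt5-1)/2$ also governs nontransitive dice (Trybuła, 1961).

## 3 Problem Setup, and the Need for a Second Menu Size

Let $n\ge3$. A *menu* is a set $S\subseteq[n]$ of at least two distinct alternatives. A query to $S$ draws a fresh $X\sim\mathcal N(\mu,\Sigma)$ and returns $\arg\max_{i\in S}X_i$. We write $p_i(S)$ for the probability that $i$ wins. The following two assumptions are those of Cherapanamjeri et al.

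**Assumption 3.1 (Normalization).** $\langle\mu,\mathbf 1\rangle=0$, $\Sigma\mathbf 1=0$, $\operatorname{Tr}\Sigma=n$, and $\Sigma$ has rank $n-1$.

**Assumption 3.2 ($\gamma$-observability).** Each strict ordering of any three alternatives has probability at least $\gamma>0$.

A *model* is a pair $\theta=(\mu,\Sigma)$ satisfying Assumption 3.1. We denote by $\Theta_n(\gamma)$ the set of $\gamma$-observable models, and by $\|\theta-\theta'\|_\infty$ the largest entrywise difference in mean or covariance. Necessarily $\gamma\le1/6$, and i.i.d. utilities attain this value.

Choices depend only on
$$\Delta_{ij}:=\mathbb E[X_i-X_j],\qquad D_{ij}:=\operatorname{Var}(X_i-X_j).$$
We often specify a model by an unnormalized Gaussian vector. With $J=I-\mathbf 1\mathbf 1^\top/n$, its normalized parameters are
$$\mu_i=\frac1{n\sqrt\lambda}\sum_j\Delta_{ij},\qquad \Sigma=-\frac{JDJ}{2\lambda},\qquad\text{where }\lambda=\frac1{2n^2}\sum_{i,j}D_{ij}.\tag{1}$$

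**Fact 3.3 (Plackett, 1954; Slepian, 1962).** For a nonsingular Gaussian vector $Y$, the orthant probability $\Pr\{Y>0\}$ is smooth in the mean and covariance. For $j\ne h$, its derivative in $\operatorname{Cov}(Y_j,Y_h)$ equals the density of $(Y_j,Y_h)$ at $(0,0)$ times the conditional probability, given $Y_j=Y_h=0$, that the other coordinates are positive. In particular, if two nonsingular Gaussian vectors have equal means, equal variances and entrywise ordered covariances, then their orthant probabilities agree only if their covariances do.

The quantity $p_i(S)$ is the orthant probability of $(X_i-X_j)_{j\in S\setminus i}$, whose covariance entries are $(D_{ij}+D_{ih}-D_{jh})/2$. Whenever this covariance is nonsingular,
$$\frac{\partial p_i(S)}{\partial D_{jh}}<0\qquad\text{for distinct }j,h\in S\setminus i.\tag{2}$$

Throughout, $Z_1,Z_2,\dots$ are independent standard normals with density $\phi$ and distribution function $\Phi$, and $Z_r^*=\max_{j\le r}Z_j$. For an independent $Y\sim\mathcal N(m,v)$ with $v\ge0$, put
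$$F_r(m,v):=\Pr\{Y>Z_r^*\}=\mathbb E\,\Phi(Y)^r.$$

**Theorem 3.4.**

*(a) Let $k\ge2$, $n\ge k$ and $\gamma<1/6$. Then $\Theta_n(\gamma)$ contains a continuum of models in which every menu of size $k$ has a uniformly distributed winner.*

*(b) Let $k\ge3$. There are models $\theta_{n,\rho}$, for $n\ge k$ and $\rho\in(-1,1)$, whose winning probabilities on menus of size $k$ do not depend on $\rho$, and which satisfy*
$$\lim_{n\to\infty}\frac{\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}}=\rho.$$
*Moreover, $\theta_{n,\rho}$ is observable with a parameter depending only on $k$ and $\rho$.*

Part (a) already shows the mechanism. Part (b) is proved in Appendix C.1.

*Proof of (a).* The function $F_{k-1}(\cdot,v)$ increases from $0$ to $1$ with positive derivative. Hence there is a smooth function $m_k$ with $F_{k-1}(m_k(v),v)=1/k$ and $m_k(1)=0$. Take independent utilities
$$X_1\sim\mathcal N(m_k(v),v),\qquad X_j=Z_j\quad(j\ge2).\tag{3}$$
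Item 1 wins each $k$-menu containing it with probability $1/k$. The other items are exchangeable, so all $k$-menus have uniform winners. The models are distinct because $D_{12}/D_{23}=(1+v)/2$. By continuity, they are $\gamma$-observable for all $v$ in an interval around $1$ that does not depend on $n$. ∎

For best-of-three data, the ambiguity can affect a constant fraction of all pairs. The next result is proved in Appendix C.2.

**Theorem 3.5.** *Let $\frac12<p<\frac{\sqrt5-1}2$. There is $\gamma>0$ such that, for every $n$ and every partition $[n]=A\cup B$ into nonempty sets, two models in $\Theta_n(\gamma)$ have the following properties:*

- *Their best-of-three probabilities agree, and comparisons within $A$ or within $B$ are fair coin flips.*
- *For all $a\in A$ and $b\in B$, $\Pr\{X_a>X_b\}$ equals $p$ in the first model and $1-p$ in the second.*

*Conversely, if two tie-free random utility models, Gaussian or not, have these properties for some $p$, then $p^2+p\le1+1/|B|$.*

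As $|B|\to\infty$, the converse gives $p\le(\sqrt5-1)/2$. Gaussian utilities therefore allow reversals of this kind as large as arbitrary utilities do.

## 4 Identifiability

We now ask what must be added to a single menu size. We begin with pairwise comparisons, for which no observability is needed.

### 4.1 The Case of Pairs

**Theorem 4.1.** *Let $H$ be a graph on $[n]$. The best-of-three probabilities, together with the pairwise probabilities on the edges of $H$, identify every model if and only if $H$ is connected.*

*Proof.* If $H$ is disconnected, apply Theorem 3.5 with $A$ a connected component.

For the converse, suppose that the probabilities on $\{i,j\}$, $\{i,h\}$ and $S=\{i,j,h\}$ are known. Put
$$U=\frac{X_i-X_j}{\sqrt{D_{ij}}},\qquad V=\frac{X_i-X_h}{\sqrt{D_{ih}}},\qquad w=\sqrt{D_{ih}/D_{ij}}.$$
The two pairs determine the means of $U$ and $V$. By Fact 3.3, $p_i(S)$ then determines their correlation. Next,
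$$p_j(S)=\Pr\{U<0\le V\}+\Pr\{U<0,\ V<0,\ U/V>w\}$$
is strictly decreasing in $w$, so it determines $w$. We thus know the law of $(U,wV)$, and hence the probabilities on $\{j,h\}$.

If $H$ is connected, repeating this step determines all pairwise probabilities. It then determines all ratios $D_{ih}/D_{ij}$ and all $\Delta_{ij}/\sqrt{D_{ij}}$. These give $(\Delta,D)$ up to a rescaling of $X$, and (1) gives $\theta$. ∎

**Theorem 4.2.** *If $k\ge3$ and $n\ge4^k$, the winning probabilities on menus of sizes $2$ and $k$ identify every model.*

*Proof.* Suppose two models agree on these menus, and fix $i$. The variables $(X_i-X_j)/\sqrt{D_{ij}}$, $j\ne i$, have the same means in both models. Let $E$ be the difference of their two correlation matrices. Fact 3.3 gives:

$(\ast)$ If the entries of $E$ on a set of $k-1$ indices are all nonnegative, or all nonpositive, then they vanish.

Fix distinct $a,b\ne i$. Split the remaining items $j$ into four classes, according to whether $E_{aj}\ge0$ and whether $E_{bj}\ge0$. Some class has at least $4^{k-2}$ items. Every two-coloring of the pairs of $4^{k-2}$ points has a monochromatic set of size $k-1$ (Erdős and Szekeres, 1935). So this class contains a set $T$ of size $k-1$ on which $E$ has one sign, and $E$ vanishes on $T$ by $(\ast)$.

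Applying $(\ast)$ to $a$ together with any $k-2$ items of $T$ gives $E_{aj}=0$ for all $j\in T$. The same holds for $b$. Applying $(\ast)$ to $a$, $b$ and $k-3$ items of $T$ now gives $E_{ab}=0$.

Hence each triangle with side lengths $\sqrt{D_{ia}},\sqrt{D_{ib}},\sqrt{D_{ab}}$ has the same angles in both models. The two arrays $D$ are therefore proportional. The pairwise probabilities and (1) finish the proof. ∎

Some lower bound on $n$ is needed. If $n=k\ge4$, every centered model invariant under cyclic shifts has uniform winners on menus of sizes $2$ and $k$.

### 4.2 Identifiability: Any Two Menu Sizes

Without pairs, the standardized means are unknown and $(\ast)$ is unavailable. We instead find a group of nearly i.i.d. alternatives and measure the others against it. This yields a stability estimate whose constant does not depend on $n$.

**Theorem 4.3.** *Let $k\ge3$, $\ell\ge2$, $\ell\ne k$ and $\gamma>0$. There are $n_0$ and $L$, depending only on $k,\ell,\gamma$, with the following property. For $n\ge n_0$, let $\mathcal M$ consist of the $k$-menus with at most two items outside $[n_0]$ and the $\ell$-menus with at most one item outside $[n_0]$. Then all $\theta,\theta'\in\Theta_n(\gamma)$ satisfy*
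$$\|\theta-\theta'\|_\infty\le L\max_{S\in\mathcal M,\ i\in S}|p_i(S)-p_i'(S)|.$$

Together with Theorem 3.4(a), this gives the characterization.

**Corollary 4.4.** *Fix a finite set $K$ of menu sizes and $\gamma\in(0,1/6)$. For all sufficiently large $n$, the winning probabilities on menus with sizes in $K$ identify the model within $\Theta_n(\gamma)$ if and only if $|K|\ge2$.*

The first lemma shows that two field sizes separate the mean of an item from its variance.

**Lemma 4.5.** *For integers $1\le r<t$, the map $(F_r,F_t)$ is injective on $\mathbb R\times[0,\infty)$. The gradients $\nabla F_r$ and $\nabla F_t$, taken one-sidedly at $v=0$, are linearly independent everywhere.*

*Proof.* Let $f_r=r\Phi^{r-1}\phi$ be the density of $Z_r^*$, so that $F_r=\int\Pr\{Y>x\}f_r(x)\,dx$. The ratio $f_t/f_r$ has positive derivative.

Suppose $g$ is bounded, is not almost everywhere zero, and changes sign at most once. Then $\int gf_r$ and $\int gf_t$ cannot both vanish. This is clear if $g$ has one sign. If $g$ changes sign at $x_0$, then
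$$g\cdot\Big(f_t-\frac{f_t(x_0)}{f_r(x_0)}f_r\Big)$$
has one sign and a nonzero integral.

The difference of the survival functions of two distinct Gaussian laws, with point masses allowed, is such a function $g$. This proves injectivity.

For $v>0$, the derivative of $\Pr\{Y>x\}$ in a nonzero direction $(\dot m,\dot v)$ is the density of $Y$ at $x$ times $\dot m+\dot v(x-m)/(2v)$. This is again such a $g$, so the gradients are independent. At $v=0$, Taylor expansion gives $\nabla F_r=(f_r(m),f_r'(m)/2)$, and independence follows from $(f_t/f_r)'>0$. ∎

The rest of this section applies to all $\gamma$-observable Gaussian vectors, with no rank condition. The next lemma rests on an angle bound also used by Cherapanamjeri et al. We include a proof in Appendix C.3.

**Lemma 4.6.** *There is $\Lambda=\Lambda(\gamma)$ such that every $\gamma$-observable Gaussian vector satisfies*
$$D_{ij}\le\Lambda D_{i'j'}\quad\text{and}\quad\Delta_{ij}^2\le\Lambda D_{i'j'}\qquad\text{for all }i\ne j,\ i'\ne j'.\tag{4}$$

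Consider a *core* $\mathcal C$ of $\max(k,\ell)+2$ items, with two distinguished items $i_0,j_0$, and a disjoint set $O$ of at most four *outsiders*. Shift and scale a Gaussian vector on $\mathcal C\cup O$ so that $\mu_{i_0}=0$ and $D_{i_0j_0}=2$. Its *coordinate vector* $z$ lists the remaining $\mu_i$ and $D_{ij}$.

Let $\Psi(z)$ list the winning probabilities on the $k$-menus with at most two outsiders and on the $\ell$-menus with at most one. The map $\Psi$ is defined and smooth on the open set $\mathcal U$ where the differences within each of these menus have positive definite covariance.

Let $\mathcal R$ be the set of coordinate vectors of Gaussian vectors that satisfy (4) and whose core utilities are i.i.d. $\mathcal N(0,1)$ and independent of the outsiders. The outsiders may have singular covariance, so $\mathcal R$ is compact.

We also have $\mathcal R\subset\mathcal U$. Indeed, suppose a linear combination of the differences within one of our menus is constant. It must have zero coefficients on the core. It is therefore a multiple of $X_a-X_b$ for two outsiders, and this multiple is zero because $D_{ab}>0$.

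**Lemma 4.7.** *There are $\eta,L_0>0$ such that $\|z-z'\|_\infty\le L_0\|\Psi(z)-\Psi(z')\|_\infty$ whenever $z$ and $z'$ are within distance $\eta$ of $\mathcal R$.*

*Proof.* First, $\Psi$ is injective on $\mathcal R$. Lemma 4.5 recovers the mean $m_a$ and variance $v_a$ of each outsider $a$. Then, by (2), the winning probability of a core item in a $k$-menu containing two outsiders $a,b$ recovers $D_{ab}$.

Next, we show that the derivative of $\Psi$ is injective at each point of $\mathcal R$. Let $(\dot\mu,\dot D)$ lie in its kernel.

*Step 1: the core.* For a $k$-menu $S\subset\mathcal C$ and $i\in S$, symmetry and (2) give
$$0=\dot p_i(S)=\sum_{j\in S\setminus i}\big(\alpha(\dot\mu_i-\dot\mu_j)+\beta\dot D_{ij}\big)-\kappa\sum_{\{j,h\}\subset S\setminus i}\dot D_{jh},$$
where $\alpha$, $\beta$ and $\kappa>0$ do not depend on $S$ or $i$.

Take distinct $x,x',y,y'\in\mathcal C$, a set $T$ of $k-2$ further core items, and $i\in T$. The alternating sum of these equations over the menus $T\cup\{x,y\}$, $T\cup\{x,y'\}$, $T\cup\{x',y\}$ and $T\cup\{x',y'\}$ gives
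$$\dot D_{xy}-\dot D_{xy'}-\dot D_{x'y}+\dot D_{x'y'}=0.$$
Consequently $u_x:=\frac12(\dot D_{xy}+\dot D_{xy'}-\dot D_{yy'})$ does not depend on the choice of distinct $y,y'\in\mathcal C\setminus x$, and $\dot D_{xy}=u_x+u_y$. On the core, our direction is thus the velocity at $\tau=0$ of the independent utilities $\mathcal N(\tau\dot\mu_i,1+\tau u_i)$.

Let $r\in\{k-1,\ell-1\}$ and $g_i=\nabla F_r(0,1)\cdot(\dot\mu_i,u_i)$. In a core menu $S$ of size $r+1$, moving item $j$ alone raises its winning probability at rate $g_j$ and lowers that of each rival at rate $g_j/r$. Therefore
$$0=\dot p_i(S)=g_i-\frac1r\sum_{j\in S\setminus i}g_j.$$
So $g$ is constant on every such menu, and hence on $\mathcal C$. This holds for both values of $r$, so Lemma 4.5 shows that $(\dot\mu_i,u_i)$ is constant on $\mathcal C$. The constraints $\dot\mu_{i_0}=\dot D_{i_0j_0}=0$ force it to vanish.

*Step 2: one outsider $a$.* For $i\in\mathcal C$ and $T\subset\mathcal C\setminus i$ of size $k-2$, Step 1 and symmetry give
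$$0=\dot p_i(\{a,i\}\cup T)=\alpha'\dot\mu_a+\beta'\dot D_{ai}-\kappa'\sum_{j\in T}\dot D_{aj},\qquad\kappa'>0.$$
Exchanging one element of $T$ shows that $\dot D_{aj}$ has the same value $\dot v$ for all $j\in\mathcal C$. The winning probabilities of $a$ now give $\nabla F_r(m_a,v_a)\cdot(\dot\mu_a,\dot v)=0$ for both $r$. By Lemma 4.5, $\dot\mu_a=\dot v=0$.

*Step 3: two outsiders $a,b$.* In a $k$-menu consisting of $a$, $b$ and core items, only $\dot D_{ab}$ remains. It vanishes by (2).

Finally, suppose the lemma fails. Then there are $z_t\ne z_t'$ approaching $\mathcal R$ with
$$\frac{\|\Psi(z_t)-\Psi(z_t')\|}{\|z_t-z_t'\|}\to0.$$
Pass to a subsequence along which $z_t$, $z_t'$ and $(z_t-z_t')/\|z_t-z_t'\|$ converge. The first two limits coincide, by injectivity on $\mathcal R$. Since $\Psi$ is continuously differentiable, the third limit is a unit vector in the kernel of the derivative there. This is a contradiction. ∎

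**Lemma 4.8.** *For every $\eta>0$ there is $n_1=n_1(\eta,k,\ell,\gamma)$ with the following property. Take two $\gamma$-observable Gaussian vectors, a set $O$ of at most four items, and $n_1$ other items. Among the latter there is a core $\mathcal C$ for which both coordinate vectors are within $\eta$ of $\mathcal R$.*

*Proof.* Shift and scale both vectors so that $\mu_1=0$ and $D_{12}=1$. By (4), all $\mu_i$ and $D_{ij}$ are bounded. For an integer $h$, color each pair $i<j$ of candidates by the values of $\mu_i$, $D_{ij}$ and $(D_{ai})_{a\in O}$ in both vectors, rounded down to multiples of $1/h$. The number of colors depends only on $h$ and $\Lambda$.

For large $n_1$, Ramsey's theorem gives $h+1$ candidates all of whose pairs have the same color. Dropping the last leaves a set $T_h$ on which each listed quantity varies by at most $1/h$.

We claim that any core inside such a set works once $h$ is large. Otherwise, take counterexamples with $h\to\infty$, renormalize to $\mu_{i_0}=0$ and $D_{i_0j_0}=2$, and pass to a limit of the offending coordinate vectors. In the limit, $\mu_i=0$ and $D_{ij}=2$ on the core, and $D_{aj}=d_a$ does not depend on $j\in\mathcal C$.

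Let $\bar X$ be the average utility over $T_h$. For $a,b\in O$,
$$\operatorname{Cov}(X_a-\bar X,X_b-\bar X)=\frac12\Big(\frac1h\sum_{j\in T_h}(D_{aj}+D_{bj})-D_{ab}-\frac1{h^2}\sum_{i,j\in T_h}D_{ij}\Big).$$
This converges to $\Gamma_{ab}:=\frac12(d_a+d_b-D_{ab})-1$, so $\Gamma$ is positive semidefinite. Outsiders with covariance $\Gamma$ and the limiting means, independent of an i.i.d. core, have exactly the limiting coordinates. The bounds (4) persist in the limit. Hence the limit lies in $\mathcal R$, a contradiction. ∎

*Proof of Theorem 4.3.* Take $\eta$ from Lemma 4.7, valid for all $|O|\le4$, and set $n_0=n_1+4$. Given $i\ne j$, apply Lemma 4.8 with $O=\{1,2,i,j\}$ and candidates from $[n_0]\setminus O$. Every menu in the resulting map $\Psi$ belongs to
$$\mathcal M_{ij}:=\{S\in\mathcal M:\ S\subseteq[n_0]\cup\{i,j\}\}.$$
By (4), the quantity $\xi_{ij}:=(\Delta_{ij}/\sqrt{D_{12}},\,D_{ij}/D_{12})$ is a Lipschitz function of the coordinate vector. Lemma 4.7 therefore gives
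$$\|\xi_{ij}-\xi_{ij}'\|_\infty\le L_1\max_{S\in\mathcal M_{ij},\ h\in S}|p_h(S)-p_h'(S)|,\tag{5}$$
with $L_1$ depending only on $k,\ell,\gamma$.

It remains to apply (1) to the array $\xi$. For arrays with $1/\Lambda\le D_{ij}\le\Lambda$ and $\Delta_{ij}^2\le\Lambda$ off the diagonal, we have $1/(4\Lambda)\le\lambda\le\Lambda/2$. Also, $\|JEJ\|_\infty\le4\|E\|_\infty$ in the entrywise norm, for every matrix $E$. Thus (1) is Lipschitz on these arrays, with a constant depending only on $\Lambda$. ∎

## 5 Finite-sample Guarantees: Matching Upper and Lower Bounds

Call an algorithm *$(\varepsilon,\delta)$-correct* if, for every $\theta\in\Theta_n(\gamma)$, it stops almost surely and returns $\hat\theta$ satisfying $\|\hat\theta-\theta\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The family $\mathcal M$ does not depend on where the core lies, so Theorem 4.3 yields a nonadaptive design.

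**Theorem 5.1.** *Fix $k\ge3$, $\ell\ge2$ with $\ell\ne k$, and $\gamma>0$. There are $n_0$ and $C$, depending only on $k,\ell,\gamma$, such that for $n\ge n_0$ and $\varepsilon,\delta\in(0,1/2]$, some nonadaptive algorithm is $(\varepsilon,\delta)$-correct and makes at most*
$$Cn^2\varepsilon^{-2}\log(n/\delta)\ \text{ queries of size }k\qquad\text{and}\qquad Cn\varepsilon^{-2}\log(n/\delta)\ \text{ queries of size }\ell.$$
*For fixed $k,\ell,\gamma$, its running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

For the lower bounds, the algorithm may be randomized and adaptive, and may use menus of any size. Let $N_s$ be the number of its queries of size $s$.

**Theorem 5.2.** *Let $n\ge16$, $\gamma\le1/18$, $\varepsilon\le1/50$ and $\delta\le1/4$. For every $(\varepsilon,\delta)$-correct algorithm, each of the following holds on some model in $\Theta_n(\gamma)$.*

*(a) For an absolute constant $c>0$,*
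$$\sum_{s\ge3}\frac{\log^2s}{s}\,\mathbb EN_s\ \ge\ c\,n^2\varepsilon^{-2}\log(n/\delta).$$

*(b) For every $k\ge2$ there are $c_k,\varepsilon_k>0$ such that, if $\varepsilon\le\varepsilon_k$,*
$$\sum_{s\ne k}s\,\mathbb EN_s\ \ge\ c_k\,n\,\varepsilon^{-2}\log(1/\delta).$$

*(c) If every queried menu has at least $k\ge2$ items, then $\sum_s\mathbb EN_s\ge2^{k-4}\log(1/\delta)$.*

The proofs are in Appendices A and B. Since $(\log^2s)/s$ is bounded, part (a) shows that Theorem 5.1 has the optimal order in $n$, $\varepsilon$ and $\delta$ among all winner-only designs. If all menus have at least $k$ items, the lower bound grows by a factor of order $k/\log^2k$.

Part (b) places no limit on the number of queries of size $k$. Thus even unlimited best-of-three data must be supplemented by $\Omega(n\varepsilon^{-2}\log(1/\delta))$ pairwise comparisons, when those are the only other queries. This matches Theorem 5.1 for $\delta\le1/n$. Part (c) shows that the constant $C$ cannot be polynomial in the menu sizes unless $n_0$ is exponential in $\min(k,\ell)$.

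## 6 Conclusions and Open Questions

For observable probit models with many alternatives, identification from winners depends on whether the menu size varies. A ranking of three items supplies this variation, since it reveals winners of sizes two and three. First and second choices from menus of any fixed size $k\ge3$ supply it too. The winner at one size does not, and enlarging the menus does not help.

Two questions remain open. First, our constants $n_0$, $L$ and $C$ come from Ramsey's theorem and compactness. They are not explicit, whereas the ranking-based bound of Cherapanamjeri et al. is polynomial in $1/\gamma$. We do not know whether observability can be dropped from Corollary 4.4 when $2\notin K$. Second, our counterexamples are symmetric. They rule out every uniform guarantee over $\Theta_n(\gamma)$ for $\gamma<1/6$, and they include the i.i.d. model, but they do not decide whether one size identifies generic parameters.

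## A Estimation: Proof of Theorem 5.1

Take $n_0$, $\mathcal M$ and $\Lambda$ from Section 4.2, applied with observability parameter $\gamma/2$. All constants below depend only on $k,\ell,\gamma$. Let $\zeta\le\gamma/8$ be a sufficiently small constant multiple of $\varepsilon$.

**Queries.** The family $\mathcal M$ has $O(n^2)$ menus of size $k$ and $O(n)$ of size $\ell$. Query each $O(\zeta^{-2}\log(n/\delta))$ times. By Hoeffding's inequality, all empirical winning frequencies are within $\zeta$ of their expectations with probability at least $1-\delta/2$.

**Candidates.** Fix $i<j$. On the at most $n_0+2$ items of $[n_0]\cup\{i,j\}$, write
$$(X-X_1\mathbf 1)/\sqrt{D_{12}}=m+WG,$$
where $W$ is square and $G$ is standard Gaussian. By (4), the entries of $m$ and $W$ are at most $\sqrt\Lambda$ in absolute value.

Round these entries to multiples of $\tau$, keeping $G$ fixed. A comparison changes only if the original difference has absolute value at most $\sqrt\tau$, or if its rounding error exceeds $\sqrt\tau$ in absolute value. The first event has probability $O(\sqrt\tau)$, since the difference has variance at least $1/\Lambda$. The second has probability $O(\tau)$ by Markov's inequality.

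So a grid of mesh $\tau=\Theta(\zeta^2)$ contains a candidate $(m,W)$ whose ranking law is within $\zeta$ of the true one in total variation. The grid has $\operatorname{poly}(1/\zeta)$ points.

**Selection.** By simulation, estimate each candidate's winning probabilities on $\mathcal M_{ij}$ and its probabilities of triple orderings. With $O(\zeta^{-2}\log(n/(\zeta\delta)))$ draws per candidate, all these estimates, for all $i<j$, are accurate to $\zeta$ with probability at least $1-\delta/2$.

Select a candidate whose simulated ordering frequencies are all at least $3\gamma/4$ and whose simulated winning frequencies are within $3\zeta$ of the observed ones. The rounded true vector qualifies. Any qualifying candidate is $\gamma/2$-observable and has winning probabilities within $5\zeta$ of the truth. By (5), its value $\hat\xi_{ij}$ is within $5L_1\zeta$ of $\xi_{ij}$.

**Output.** Extend the estimates to $i>j$ by the antisymmetry of $\Delta$ and the symmetry of $D$, and apply (1). Each $\hat\xi_{ij}$ obeys the bounds from (4). The Lipschitz estimate at the end of Section 4.2 therefore gives error $O(\zeta)\le\varepsilon$. ∎

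## B Proof of the Lower Bounds: Theorem 5.2

Write $\operatorname{kl}$ for the divergence between Bernoulli laws, $N_S$ for the number of queries to $S$, and $\mathrm{KL}_S(\theta,\theta')$ for the divergence between the winner distributions on $S$. We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1): for every event $\mathcal E$ determined by the run of the algorithm,
$$\sum_S\mathbb E_\theta[N_S]\,\mathrm{KL}_S(\theta,\theta')\ \ge\ \operatorname{kl}\big(\Pr\nolimits_\theta\mathcal E,\ \Pr\nolimits_{\theta'}\mathcal E\big).\tag{6}$$

Call two models *separated* if their distance exceeds $2\varepsilon$. Their success events are then disjoint. Taking $\mathcal E$ to be the success event of $\theta$ makes the right side of (6) at least $\operatorname{kl}(1-\delta,\delta)\ge\frac14\log(1/\delta)$.

If two models are not separated, then for all pairs $e,f$ their normalized arrays satisfy
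$$|(D_e-D_f)-(D_e'-D_f')|\le16\varepsilon.\tag{7}$$
Set $\tau=25\varepsilon\le1/2$. In parts (a) and (b), all unnormalized $D_{ij}$ are at most $3$, so $\lambda\le3/2$ in (1).

### B.1 Part (a)

For a matching $M$ on $[n]$, let $\theta_M$ be given by centered unit-variance utilities with correlation $-\tau$ on the edges of $M$ and $0$ elsewhere.

For a centered Gaussian vector, $\Pr\{X_i>X_j>X_h\}$ is $1/(2\pi)$ times the angle at $j$ in the triangle with side lengths $\sqrt{D}$. Here all angles are at least $\pi/4$, so $\theta_M\in\Theta_n(1/8)$.

Distinct matchings give separated models. To see this, take $e$ in exactly one of them and $f$ in neither. The left side of (7) is then at least $4\tau/3>16\varepsilon$.

The next lemma says that a large menu carries little information about any one correlation.

**Lemma B.1.** *Let $e=\{a,b\}$ be disjoint from the edges of $M$, and let $|S|=s$. Then $\mathrm{KL}_S(\theta_M,\theta_{M+e})$ vanishes unless $e\subset S$ and $s\ge3$. In that case it is at most $C\tau^2s^{-3}\log^2s$, for an absolute constant $C$.*

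*Proof.* If $e\not\subset S$, the utilities on $S$ have the same law in both models. If $S=e$, the winner is uniform in both.

Otherwise, condition on the utilities in $S\setminus e$, and let $W$ be their maximum. These utilities have the same law in both models and are independent of $(X_a,X_b)$. Given them, the winner is either their known maximizer or a uniform element of $e$. By convexity,
$$\mathrm{KL}_S\le\mathbb E\operatorname{kl}\big(q_0(W),q_\tau(W)\big),$$
where $q_\sigma(w)=\Pr\{\max(X_a,X_b)>w\}$ under correlation $-\sigma$.

Let $u=1-\Phi(w)$ and $\psi(u)=u^3(1+\log(1/u))^2$. The function $\psi$ is increasing on $(0,1]$. We claim that
$$\operatorname{kl}(q_0(w),q_\tau(w))\le C\tau^2\psi(u).\tag{8}$$

For $w\le1$, $\psi(u)$ is bounded below. By data processing, the left side is at most the divergence between the two bivariate Gaussian laws, which is
$$\frac{\tau^2}{1-\tau^2}+\frac12\log(1-\tau^2)\le\tau^2.$$

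For $w>1$, Fact 3.3 gives
$$|q_\tau(w)-q_0(w)|=\int_0^\tau\frac{\exp(-w^2/(1-\sigma))}{2\pi\sqrt{1-\sigma^2}}\,d\sigma\le2\tau\phi(w)^2.$$
Moreover $u\le q_\tau(w)\le2u<1/2$. The inequality $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$ thus bounds the left side of (8) by $8\tau^2\phi(w)^4/u$. The Gaussian tail bounds $\phi(w)\le2wu$ and $w^2\le2\log(1/u)$ now give (8).

Since $M$ is a matching, $S\setminus e$ contains $h\ge(s-2)/2$ items with independent standard normal utilities. Hence $1-\Phi(W)$ is at most the minimum $U$ of $h$ independent uniform variables on $[0,1]$. Finally,
$$\psi(U)\le(s^{-3}+U^3)(1+\log s)^2,\qquad \mathbb EU^3=\frac6{(h+1)(h+2)(h+3)}\le\frac{48}{s^3}.$$
Taking expectations in (8) proves the lemma. ∎

Let $t=\lfloor n/4\rfloor$. Draw $M$ uniformly among the matchings with $t$ edges. Then draw $e$ uniformly among the $\binom{n-2t}2\ge n^2/16$ pairs disjoint from it. Equivalently, $M+e$ is a uniform matching with $t+1$ edges, and $e$ is a uniform edge of it.

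Let $\mathcal E_M$ be the event that the output is within $\varepsilon$ of $\theta_M$, so that $\Pr_M\mathcal E_M\ge1-\delta$. For a fixed matching $M'$ with $t+1$ edges, the events $\mathcal E_{M'-e}$, $e\in M'$, are disjoint from each other and from $\mathcal E_{M'}$. Hence
$$\mathbb E_{M,e}\Pr\nolimits_{M+e}\mathcal E_M\le\frac\delta{t+1}\le\frac{4\delta}n.$$

Average (6) over $(M,e)$, and use the joint convexity of $\operatorname{kl}$ together with $\operatorname{kl}(x,y)\ge x\log(1/y)-\log2$. The averaged right side is at least
$$\frac34\log\frac n{4\delta}-\log2\ \ge\ \frac14\log\frac n\delta.$$
By Lemma B.1, the averaged left side is at most
$$\frac{16}{n^2}\sum_{s\ge3}\binom s2\frac{C\tau^2\log^2s}{s^3}\ \mathbb E_M\mathbb E_{\theta_M}N_s.$$
So the bound in (a) holds for some $M$. ∎

### B.2 Part (b)

Let $\theta^0$ be the i.i.d. model. Let $\theta^i$ be the model (3) with $v=1+\tau$ and item $i$ in the role of item 1. If $\varepsilon_k$ is small enough, these models lie in $\Theta_n(1/18)$. Comparing a pair that contains $i$ with one that does not makes the left side of (7) at least $2\tau/3>16\varepsilon$. Thus $\theta^i$ is separated from $\theta^0$.

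The divergence $\mathrm{KL}_S(\theta^0,\theta^i)$ vanishes if $|S|=k$ or $i\notin S$. Otherwise it is at most
$$\mathrm{KL}\big(\mathcal N(0,1)\,\big\|\,\mathcal N(m_k(1+\tau),1+\tau)\big)\le C_k\tau^2,$$
because $m_k$ is smooth and $m_k(1)=0$. By (6),
$$C_k\tau^2\sum_{S\ni i,\ |S|\ne k}\mathbb E_{\theta^0}N_S\ge\tfrac14\log(1/\delta).$$
Summing over $i$ proves (b). ∎

### B.3 Part (c)

Let $X_j=Z_j$ for $j\ge2$, and let $X_1$ be the constant $\Phi^{-1}(q)$, with $q=1/3$ for $\theta$ and $q=1/2$ for $\theta'$. In both cases the differences $X_j-X_1$ are nonsingular. Each ordering of a triple has probability $1/6$, $q^2/2$, $q(1-q)$ or $(1-q)^2/2$, so both models lie in $\Theta_n(1/18)$. They are separated, since the normalized value of $|\mu_1-\mu_2|$ exceeds $0.4$ in one and is $0$ in the other.

Only menus containing item 1 distinguish the two models, and when item 1 loses, the winner is uniform among the rest. So for $|S|=s\ge k$,
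$$\mathrm{KL}_S(\theta,\theta')\le\operatorname{kl}(3^{1-s},2^{1-s})\le-\log(1-2^{1-s})\le2^{2-k}.$$
Inequality (6) completes the proof. ∎

## C Remaining Technical Results

### C.1 Proof of Theorem 3.4(b)

Put $x=4^{-(k-1)}$. For $v\ge0$, let $m(v)$ be the unique solution of $F_{k-1}(m(v),v)=x$. It is continuous in $v$, and $\Phi(m(0))=1/4$.

Let $(X_1,X_2)$ be Gaussian with common mean $m(v)$, common variance $v$ and correlation $\rho$. Let all other utilities be i.i.d. standard normal, independent of this pair. In a $k$-menu containing both items 1 and 2, one of the two wins with probability
$$y(v)=\mathbb E\,\Phi(\max(X_1,X_2))^{k-2}.$$
This function is continuous, and $y(0)=4x$. On the other hand, the density of $X_1$ is at most $(2\pi v)^{-1/2}$, so
$$y(v)\le2F_{k-2}(m(v),v)=2x+2\Pr\{Z^*_{k-2}<X_1\le Z^*_{k-1}\}\le2x+\frac{2\,\mathbb E[Z_{k-1}^*-Z_{k-2}^*]}{\sqrt{2\pi v}}.$$
Hence $y(v)=3x$ for some $v>0$ depending only on $k$ and $\rho$. Let $\theta_{n,\rho}$ be the resulting model.

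In a $k$-menu containing exactly one of the items 1 and 2, that item wins with probability $x$. In a $k$-menu containing both, each wins with probability $3x/2$. In every menu, the remaining items share the remaining probability equally. None of these values depends on $\rho$.

The utility vector is nonsingular, and its triples have only three possible laws, none depending on $n$. This gives observability uniformly in $n$. Finally, the average of all $n$ utilities has variance $O(1/n)$. So the correlation between items 1 and 2 after centering tends to $\rho$. ∎

### C.2 Proof of Theorem 3.5

Let $Q(m,\rho)$ be the probability that two jointly Gaussian variables with mean $m$, variance $1$ and correlation $\rho$ are both positive. As $\rho$ goes from $0$ to $1$, it increases continuously and strictly from $\Phi(m)^2$ to $\Phi(m)$.

Put $m=\Phi^{-1}(p)$. For $s,t>0$ with $s+t<1$, and a further independent standard normal $G$, define
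$$X_a=m+\sqrt{1-s-t}\,G+\sqrt s\,Z_a\quad(a\in A),\qquad X_b=\sqrt t\,Z_b\quad(b\in B).$$
Each difference $X_a-X_b$ has mean $m$ and variance $1$, so $a$ beats $b$ with probability $p$. One item of $A$ wins against two items of $B$ with probability $Q(m,1-t)$. One item of $B$ wins against two items of $A$ with probability $Q(-m,1-s)$.

As $s\downarrow0$, the latter probability tends to $1-p$. Our hypothesis on $p$ says exactly that $p^2<1-p<p$. So for small $s$ there is a unique $t(s)$ with
$$Q(m,1-t(s))=Q(-m,1-s),$$
and $t(s)$ tends to a limit in $(0,1)$. Fix $s$ small enough that $s+t(s)<1$.

In every mixed triple, the item that is alone in its part now wins with the same probability, whichever part it belongs to. The other two items share the rest equally, and menus within one part have uniform winners. Exchanging the roles of $A$ and $B$ in the construction therefore preserves all best-of-three probabilities and replaces $p$ by $1-p$. Both vectors are nonsingular and have at most four types of triple, so $\gamma$ depends only on $p$.

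For the converse, fix $a\in A$, and let $R$ be the fraction of $B$ that $a$ beats in the first model. Then $\mathbb ER=p$. For distinct $b,b'\in B$, the common value of $p_a(\{a,b,b'\})$ is at most the probability that $a$ beats $b$ in the second model, which is $1-p$. Expanding $R^2$ gives
$$p^2\le\mathbb ER^2\le\frac1{|B|}+1-p.\qquad∎$$

### C.3 Proof of Lemma 4.6

Both orders of each pair have probability at least $\gamma$. Hence $D_{ij}>0$, and the Gaussian tail bound gives $\Delta_{ij}^2\le2\log(1/\gamma)D_{ij}$.

Fix distinct $i,j,h$, and let $\vartheta$ be the angle at $i$ in the triangle with side lengths $\sqrt{D_{ij}},\sqrt{D_{ih}},\sqrt{D_{jh}}$. Write $(X_j-X_i,X_h-X_i)=m+(U,V)$, where $(U,V)$ is centered and has correlation $\cos\vartheta$. Define
$$g(y)=\Pr\{U+y_1>0>V+y_2\}.$$
The Gaussian measure of a translate of a convex set is a log-concave function of the translation (Prékopa, 1973). By the symmetry of $(U,V)$, the values $g(m)$ and $g(-m)$ are the probabilities of the two orderings with $i$ in the middle. Therefore
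$$\gamma^2\le g(m)g(-m)\le g(0)^2=(\vartheta/2\pi)^2.$$

All three angles are thus at least $2\pi\gamma$, so all three have sine at least $\sin(2\pi\gamma)\ge4\gamma$. The law of sines gives $D_{ij}\le(4\gamma)^{-2}D_{ih}$. Any two pairs are linked by at most two such steps, so $\Lambda=2\log(1/\gamma)(4\gamma)^{-4}$ suffices. ∎
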